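# A short consistency proof for multi-prompt evaluation of LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The benchmark score of an LLM can change considerably with the prompt template. PromptEval (Maia Polo et al., 2024a) estimates the distribution of scores over a pool of templates from few evaluations. Its main theorem states that the estimate is consistent, both at each quantile and in Wasserstein distance. The published proof uses five lemmas followed by a limiting argument. In this paper, we prove the full theorem in two short steps, with no auxiliary lemmas and no appeal to a concentration theorem or to dominated convergence. Conditionally on the observed data, one exponential moment controls the errors of all templates. A shift of the distribution function then transfers this control to the quantiles. The same proof gives uniformity in the quantile level and a finite-sample bound, under a weaker growth condition that we show cannot be relaxed.

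## 1 Introduction

Large language models (LLMs) are sensitive to the way a question is presented, so a score obtained with one prompt template can be misleading (Sclar et al., 2023; Mizrahi et al., 2023). Running every template on every example avoids the problem but is expensive. PromptEval (Maia Polo et al., 2024a) runs only a few template–example pairs, fills in the others with a fitted logistic model, and reports the distribution of the resulting template scores. Theorem 4.4 of that paper shows that this procedure is consistent.

We give a simpler proof, based on two observations. First, once the observed data are held fixed, the fitted probabilities are constants. The prediction errors on unseen pairs are then independent and bounded, with small means, so a single calculation handles fitting error and sampling noise together. Second, if no score moves by more than $\Delta$, the distribution function shifts horizontally by at most $\Delta$. This bounds all quantile errors at once, and ties need no attention.

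The paper makes two contributions:

- We state (§4) the consistency theorem under its original conditions, uniformly over quantile levels, and prove it from first principles. The entire proof is Appendix B.1.
- We read off (§5) a finite-sample bound. With $I$ templates and $J$ examples, it shows that the original growth condition can be replaced by $\log I=o(J)$. We also show that this requirement is sharp.

### 1.1 Related work

**Consistency of PromptEval.** The only earlier proof we know is in Appendix I of Maia Polo et al. (2024a). It has three stages.

1. Three lemmas compare the estimated and true scores with an intermediate conditional expectation, using Hoeffding's inequality for the sampling noise.
2. Two lemmas pass to a fixed quantile by counting the scores below, equal to, and above it, with a case analysis.
3. The Wasserstein statement is deduced using a random quantile level, two applications of dominated convergence, Fubini's theorem, and Markov's inequality.

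We replace the first stage by one conditional calculation and the other two by one deterministic inequality. We keep two ideas from that proof: controlling the largest error over templates, and bounding the error of the fitted probabilities by Lipschitz continuity and Cauchy–Schwarz. The underlying estimator, pIRT, and a consistency result for a single score are due to Maia Polo et al. (2024b, Proposition 4.1).

**Classical tools.** The exponential moment method goes back to Bernstein, Chernoff (1952), and Hoeffding (1963). Bounding a maximum by a sum of exponentials is also standard (Boucheron et al., 2013, §2.5). The shift argument is an instance of the principle that order-preserving maps commuting with the addition of constants are nonexpansive in the supremum norm (Crandall and Tartar, 1980). We claim no novelty for these tools, and we derive what we need from them directly.

**Distributions of estimated quantities.** Jochmans and Weidner (2019) compute the bias of distribution and quantile estimates built from noisy measurements. Their target is a smooth population distribution, whereas the target here is the realized distribution of a finite pool of scores.

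## 2 Problem statement

We follow the setting and notation of Maia Polo et al. (2024a). Templates are indexed by $i\in\mathcal I\triangleq[I]$ and examples by $j\in\mathcal J\triangleq[J]$. The variable $Y_{ij}\in\{0,1\}$ records whether the LLM answers example $j$ correctly under template $i$. The template scores, their distribution function, and their quantile function are

$$
S_i\triangleq\frac1J\sum_{j\in\mathcal J}Y_{ij},\qquad
F(x)\triangleq\frac1I\sum_{i\in\mathcal I}\mathbb 1\{S_i\le x\},\qquad
Q(p)\triangleq\inf\{x\in\mathbb R:F(x)\ge p\},
\tag{2.1}
$$

for $p\in(0,1]$. At $p=0$ the infimum would be $-\infty$, so we use the usual convention $Q(0)\triangleq\min_iS_i=Q(1/I)$. The original proof likewise takes every quantile to be one of the scores.

Only the entries in a set $\mathcal E\subseteq\mathcal I\times\mathcal J$ are evaluated. This set is either fixed or drawn independently of the $Y_{ij}$'s, as in PromptEval's balanced sampling. We write $\mathcal J_i\triangleq\{j:(i,j)\in\mathcal E\}$ and denote the observed data by $\mathcal D\triangleq(\mathcal E,Y_{\mathcal E})$. The goal is to estimate $F$ and $Q$ from $\mathcal D$.

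Distributions are compared in the Wasserstein 1-distance $W_1$. This is the least cost of transporting one distribution to the other when moving unit mass from $x$ to $y$ costs $|x-y|$.

## 3 Performance distribution and quantiles estimation

### 3.1 The correctness model

Template $i$ has a covariate vector $x_i$ and example $j$ has a covariate vector $z_j$. An intercept can be included as a constant coordinate. The model treats the $Y_{ij}$'s as independent Bernoulli variables with means $\sigma(\psi^\top x_i-\gamma^\top z_j)$, where $\sigma(u)=1/(1+e^{-u})$. The function $\sigma$ is 1-Lipschitz because $\sigma'=\sigma(1-\sigma)\in[0,1]$.

Let $(\hat\psi,\hat\gamma)$ be the maximum likelihood estimate computed from $\mathcal D$. If the fitting uses independent randomness, for example to break ties, we include that randomness in $\mathcal D$. The fitted probabilities are $\hat\mu_{ij}\triangleq\sigma(\hat\psi^\top x_i-\hat\gamma^\top z_j)$.

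### 3.2 Estimation using the correctness model

PromptEval replaces each unseen entry by its fitted probability:

$$
\hat S_i\triangleq\frac1J\Big(\sum_{j\in\mathcal J_i}Y_{ij}+\sum_{j\notin\mathcal J_i}\hat\mu_{ij}\Big).
\tag{3.1}
$$

This is the X-pIRT estimator in equation (3.4) of Maia Polo et al. (2024a), where both weights simplify to $1/J$. The estimates $\hat F$ and $\hat Q$ are defined like $F$ and $Q$, with $\hat S_i$ in place of $S_i$.

## 4 Theoretical guarantees

We work under the three original conditions and keep their numbering. All limits are taken as $I,J\to\infty$. The first condition bounds the covariates.

**Condition 4.1.** For a constant $c$ not depending on $I$ or $J$, we have $\|x_i\|_2<c$ and $\|z_j\|_2<c$ for all $i$ and $j$.

The second limits the number of templates in terms of the number of unseen examples.

**Condition 4.2.** (i) Every template has the same number $m=|\mathcal J\setminus\mathcal J_i|$ of unseen examples, and $m\to\infty$. (ii) For each $\delta>0$, we have $Ie^{-\delta m}\to0$.

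The third says that the model is correct and is fitted consistently.

**Condition 4.3.** For some $(\psi_0,\gamma_0)$, the $Y_{ij}$'s are independent Bernoulli variables with means $\mu_{ij}\triangleq\sigma(\psi_0^\top x_i-\gamma_0^\top z_j)$. In addition, $\|\hat\psi-\psi_0\|_2+\|\hat\gamma-\gamma_0\|_2\to0$ in probability.

The following theorem contains Theorem 4.4 of Maia Polo et al. (2024a), which asserts the first limit for each fixed $p$. Its proof is in Appendix B.1.

**Theorem 4.4.** *If Conditions 4.1, 4.2, and 4.3 hold, then*

$$
\sup_{p\in[0,1]}\big|\hat Q(p)-Q(p)\big|\to0
\qquad\text{and}\qquad
W_1(F,\hat F)\to0
$$

*in probability as $I,J\to\infty$.*

## 5 Further consequences of the proof

The results in this section are not needed for Theorem 4.4.

### 5.1 A finite-sample bound

Let $\eta\triangleq c\,(\|\hat\psi-\psi_0\|_2+\|\hat\gamma-\gamma_0\|_2)$. Inequalities (B.1) and (B.2) in the proof use only Condition 4.1 and the Bernoulli model. They show that, for all $I$, $J$, and $t\in(0,1]$, the three errors

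$$
\max_i|\hat S_i-S_i|,\qquad \sup_p|\hat Q(p)-Q(p)|,\qquad W_1(F,\hat F)
$$

are all at most $3t$ with probability at least $1-\mathbb P(\eta>t)-2Ie^{-t^2J}$. The bound on the first error also recovers the uniform consistency of X-pIRT (Maia Polo et al., 2024a, Appendix I.1).

### 5.2 The number of templates

By this bound, Theorem 4.4 remains true when Condition 4.2 is replaced by $\log I=o(J)$. In particular, templates may have different numbers of unseen examples. The next result, proved in Appendix B.2, shows that the quantile statement allows no faster growth of $I$.

**Proposition 5.1.** *Let $I,J\to\infty$ along a sequence for which $(\log I)/J\not\to0$. There is an instance satisfying Conditions 4.1, 4.2(i), and 4.3 in which $\hat Q(1)-Q(1)$ does not tend to zero in probability.*

## 6 Conclusion

The consistency of PromptEval follows from one conditional exponential moment and one shift of the distribution function. The argument treats all quantiles and the Wasserstein distance together, and it reaches the sharp growth condition on the number of templates. Appendix A describes what it leaves open.

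## A Limitations

As in the original theorem, correct specification and consistency of $(\hat\psi,\hat\gamma)$ are hypotheses. We do not study when they hold, and the bound in §5.1 becomes numerical only once a tail bound for $\eta$ is supplied. Its constants are not optimized. Proposition 5.1 concerns the quantile statement only.

## B Theoretical results

### B.1 Proof of Theorem 4.4

Write

$$
\Delta\triangleq\max_{i\in\mathcal I}|\hat S_i-S_i|
\qquad\text{and}\qquad
\eta\triangleq c\,\big(\|\hat\psi-\psi_0\|_2+\|\hat\gamma-\gamma_0\|_2\big).
$$

**Part 1: $\Delta$ bounds both errors.** If $S_i\le x$, then $\hat S_i\le x+\Delta$. Hence $\hat F(x+\Delta)\ge F(x)$ for all $x$, and the definition of a quantile gives $\hat Q(p)\le Q(p)+\Delta$ for all $p$. By symmetry, $Q(p)\le\hat Q(p)+\Delta$. Also, moving mass $1/I$ from each $S_i$ to $\hat S_i$ transports $F$ to $\hat F$ at cost at most $\Delta$. Thus

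$$
\sup_{p\in[0,1]}|\hat Q(p)-Q(p)|\le\Delta
\qquad\text{and}\qquad
W_1(F,\hat F)\le\Delta.
\tag{B.1}
$$

**Part 2: $\Delta\to0$ in probability.** Fix $t\in(0,1]$. Condition on the observed data $\mathcal D$, which determine $\eta$ and every $\hat\mu_{ij}$, and suppose that $\eta\le t$. The residuals $R_{ij}\triangleq Y_{ij}-\hat\mu_{ij}$ of the unseen pairs are then independent and lie in $[-1,1]$. Since $\sigma$ is 1-Lipschitz, Cauchy–Schwarz and Condition 4.1 give

$$
\big|\mathbb E[R_{ij}\mid\mathcal D]\big|=|\mu_{ij}-\hat\mu_{ij}|\le\eta\le t.
$$

For $|u|\le1$ we have $e^u\le1+u+u^2$, because $\sum_{k\ge2}1/k!<1$. Therefore, for $s=\pm t$,

$$
\mathbb E[e^{sR_{ij}}\mid\mathcal D]\le1+2t^2\le e^{2t^2}.
$$

By (2.1) and (3.1), $J(S_i-\hat S_i)=\sum_{j\notin\mathcal J_i}R_{ij}$, a sum of at most $J$ terms. Bounding a maximum by a sum and using independence,

$$
\mathbb E[e^{tJ\Delta}\mid\mathcal D]
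\le\sum_{i\in\mathcal I}\ \sum_{s=\pm t}\ \prod_{j\notin\mathcal J_i}\mathbb E[e^{sR_{ij}}\mid\mathcal D]
\le2Ie^{2t^2J}.
$$

Markov's inequality now gives $\mathbb P(\Delta>3t\mid\mathcal D)\le2Ie^{-t^2J}$ whenever $\eta\le t$. Averaging over $\mathcal D$,

$$
\mathbb P(\Delta>3t)\le\mathbb P(\eta>t)+2Ie^{-t^2J}.
\tag{B.2}
$$

The first term tends to zero by Condition 4.3. The second tends to zero by Condition 4.2, since $J\ge m$. As $t$ was arbitrary, $\Delta\to0$ in probability, and (B.1) finishes the proof. $\blacksquare$

### B.2 Proof of Proposition 5.1

Take scalar covariates $x_i=1$ and $z_j=0$, and let $\psi_0=\gamma_0=0$, so that the $Y_{ij}$'s are fair coin flips. Observe only $Y_{i1}$ for each $i$. Conditions 4.1 and 4.2(i) hold with $c=2$ and $m=J-1$.

The likelihood is maximized by $\hat\gamma=0$ and $\sigma(\hat\psi)=\frac1I\sum_iY_{i1}$, unless all observations agree. That event has probability $2^{1-I}$, and on it we set $\hat\psi=\hat\gamma=0$. The law of large numbers gives Condition 4.3. Since $|\hat S_i-\sigma(\hat\psi)|\le1/J$ for every $i$, it also gives $\hat Q(1)\to1/2$ in probability.

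Pass to a subsequence on which $I\ge4^{bJ}$ for some fixed $b\in(0,1)$, and put $k=\lfloor bJ\rfloor$. Consider the event that template $i$ succeeds on the first $k$ examples and on at least half of the rest. It implies $S_i\ge\frac12+\frac{k}{2J}$, and its probability is at least $2^{-k-1}\ge1/(2\sqrt I)$. These events are independent across templates, so

$$
\mathbb P\Big(Q(1)<\frac12+\frac{k}{2J}\Big)\le\Big(1-\frac1{2\sqrt I}\Big)^{I}\le e^{-\sqrt I/2}\to0.
$$

Since $k/J\to b$, we conclude that $\mathbb P\big(Q(1)-\hat Q(1)>b/4\big)\to1$ along the subsequence. $\blacksquare$
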